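# Optimal Differentially Private Strongly Convex Optimization with One Pass of Second-Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private cubic Newton method of Ganesh, Haghifam, Steinke and Thakurta minimizes a strongly convex empirical loss with Lipschitz Hessian in $\Theta(\log\log n)$ passes over $n$ examples. We show that essentially one pass is enough. Our $\rho$-zCDP algorithm evaluates each example's gradient and Hessian once, followed by $O(\log^4 n)$ further gradients when the other parameters are fixed. With probability $1-\beta$ its excess empirical loss is $O\big(L_0^2(d+\log(1/\beta))/(\mu\rho n^2)\big)$, with a universal constant. This removes the smoothness, condition-number and logarithmic factors from the earlier bound. We also show that, given a fixed number $k\ge1$ of full-batch second-order calls, $\Theta(n^{2/(2^{k+1}-1)})$ single-example evaluations are necessary and sufficient for this excess loss.

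## 1 Introduction

Let $S_n=(z_1,\dots,z_n)$ be a sensitive dataset and let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. In private empirical risk minimization, a differentially private (DP) algorithm must output a point $w\in\mathcal W$ with small *excess loss*
$$\mathcal E(w)=\ell(w)-\min_{\mathcal W}\ell,\qquad \ell(w)=\frac1n\sum_{i=1}^n f(w,z_i).$$

Ganesh, Haghifam, Steinke and Thakurta [GHST23] showed that Hessians make this task much cheaper. Suppose $f$ is $L_0$-Lipschitz, $L_1$-smooth and $\mu$-strongly convex, its Hessian is $L_2$-Lipschitz, and $\mathcal W$ has diameter $D$. For sufficiently large $n$, their $\rho$-zCDP algorithm, started at $w_0$, computes the gradient and Hessian of $\ell$ at
$$T=\Theta\Big(\frac{\sqrt{L_2}}{\mu^{3/4}}\,\mathcal E(w_0)^{1/4}+\log\log\frac{n\sqrt\rho}{\sqrt{d\log(1/\beta)}}\Big)\tag{1}$$
points. With probability $1-\beta$ its excess loss is
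$$\tilde O\Big(\frac{d(L_0+L_1D)^2\log(1/\beta)}{\mu\rho n^2}\Big(\frac{L_2^2L_0D}{\mu^3}\Big)^{1/4}\Big),\tag{2}$$
where the last factor should be read as at least $1$.

Each of these $T$ calls is a pass over the data. Even without privacy, a method that sees only full-batch derivatives cannot avoid the $\log\log$ term [NY83, ASS19]. Standard one-pass guarantees, on the other hand, stop at the statistical error $1/n$, far above the $1/n^2$ in (2). *How often must a private algorithm look at each example to reach the optimal excess loss?*

### 1.1 Optimal Excess Loss in One Pass

We show that all but a few examples need to be looked at only once. The algorithm of Theorem 4.1 evaluates $n$ Hessians and $n+O(\log^4n)$ gradients, in place of $nT$ of each. Its excess loss is at most a universal constant times
$$\mathrm{err}^{\rm opt}=\frac{L_0^2\,\big(d+\log(4/\beta)\big)}{\mu\rho n^2},$$
and it needs no bound on $L_1$. Theorem 6.1 shows that this excess loss is optimal in the usual privacy regime, and that $n-O(1+d/\rho)$ evaluations are necessary for constant $\beta$. For smooth losses and a wide range of dimensions, we determine the optimal number of evaluations to be $n-\Theta(d/\rho)$ (Corollary 4.3).

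### 1.2 A Tight Tradeoff for Full-Batch Calls

The one-pass algorithm evaluates different examples at different points. We also consider the full-batch oracle of [GHST23], supplemented by a few single-example evaluations. For fixed problem parameters, Theorems 5.1 and 6.1 give the cost of reaching excess loss $O(\mathrm{err}^{\rm opt})$:

| Full-batch calls | $1$ | $2$ | $3$ | any fixed $k$ |
|---|---|---|---|---|
| Single-example evaluations | $\Theta(n^{2/3})$ | $\Theta(n^{2/7})$ | $\Theta(n^{2/15})$ | $\Theta(n^{2/(2^{k+1}-1)})$ |

In particular, (1) can be replaced by $T=1$ at a sublinear additional cost. The lower bounds hold in every dimension and for all randomized algorithms, private or not.

## 2 Related Work

The closest work is [GHST23], which privatizes the cubic Newton method of [NP06]; Remark 4.4 compares the guarantees. Another private Newton method appears in [ABL21]. Optimal rates for private empirical risk minimization go back to [BST14]. First-order private methods for smooth strongly convex losses use logarithmically many passes [ZZMW17, WYX17], and [MN25] determine the private gradient complexity of smooth convex losses up to logarithmic factors. The linear-time private methods of [FKT20] and the non-private adaptive Newton method of [MR16] aim at statistical accuracy only.

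Without privacy, variance reduction reaches inverse-polynomial accuracy in a constant number of passes when $n$ is large [HLOY18, Der22]. The second-order complexity of convex finite sums was recently determined up to logarithmic factors, for natural classes of algorithms [TK26, ZCLZ26]. These results do not give a one-pass guarantee or the tradeoff above.

We borrow several ideas. Sums of Taylor models centred at different points underlie incremental Newton methods [RK16]. Sampled Taylor remainders are used in [GLB18, ZXG18, ZCLZ26]. Counting full-batch and stochastic calls separately follows [MJ13], and improving a pilot estimate by one Newton step is classical [vdV98, §5.7]. Geometric schedules are standard in private optimization [FKT20], and solving the model problem by noisy gradient descent follows [GHST23]. Our new observation is that the Taylor remainders accumulated along one pass of private SGD are so small in total that a tiny importance sample cancels them while keeping the sensitivity at $O(1/n)$.

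## 3 Preliminaries

Write $f_i=f(\cdot,z_i)$ and $w^\star=\arg\min_{\mathcal W}\ell$. Let $\Pi_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$, and let $\mathbb B(x,r)$ be the closed ball. The symbols $C,c,C_0,C_1,\dots$ denote positive universal constants. In formal statements and proofs, $O(\cdot)$ hides only universal constants unless we say otherwise.

**Assumption 3.1.** For every $z$, the function $f(\cdot,z)$ is twice differentiable near $\mathcal W$. On $\mathcal W$ it is $\mu$-strongly convex, its gradient has norm at most $L_0$, and its Hessian is $L_2$-Lipschitz in operator norm.

**Definition 3.2** ([BS16]). An algorithm $\mathcal A$ is $\rho$-zCDP if the Rényi divergences satisfy $\mathrm D_\alpha(\mathcal A(S_n)\|\mathcal A(S_n'))\le\rho\alpha$ for all $\alpha>1$, whenever $S_n$ and $S_n'$ differ in one entry.

An *evaluation* returns the value, gradient and Hessian of one $f_i$ at one point. A *full-batch call* returns the same for $\ell$, and can be implemented by $n$ evaluations. For $\rho>0$ and $\beta\in(0,1)$, set
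$$K=\max\Big\{1,\frac{L_0L_2}{\mu^2}\Big\},\quad \lambda=\log\frac4\beta,\quad \Lambda=\log\frac{4n}\beta,\quad \nu=\sqrt{\frac{d+\lambda}{\rho}},\quad \gamma=\frac\nu n .$$
Thus $\mathrm{err}^{\rm opt}=L_0^2\gamma^2/\mu$. Replacing $(\rho,\beta)$ by $(\rho/2,\beta/2)$ at most doubles $\nu$.

**Normalization.** In all algorithms, lemmas and proofs we replace $f(w,z)$ by $\frac{\mu}{L_0^2}f(\frac{L_0}{\mu}w,z)$. Then $L_0=\mu=1$ and the Hessian is $K$-Lipschitz. Strong convexity and the gradient bound give
$$\operatorname{diam}\mathcal W\le2,\qquad \tfrac12\|w-w^\star\|^2\le\mathcal E(w)\le2\quad(w\in\mathcal W).\tag{3}$$

## 4 One-Pass Algorithm for Strongly Convex Losses

To motivate the algorithm, suppose example $i$ has been evaluated at an *anchor* $x_i$. Define its Taylor remainder and the average Taylor model by
$$e_i(u)=\nabla f_i(x_i)+\nabla^2f_i(x_i)(u-x_i)-\nabla f_i(u),$$
$$V_0(u)=\frac1n\sum_i\big[\nabla f_i(x_i)+\nabla^2f_i(x_i)(u-x_i)\big]=\nabla\ell(u)+\frac1n\sum_ie_i(u).$$
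The affine map $V_0$ can be computed anywhere without further evaluations.

We take the anchors to be the iterates of one pass of private SGD. The $t$-th iterate is within about $t^{-1/2}$ of $w^\star$, so near $w^\star$ its remainders have size about $1/t$. Hence all $n$ remainders together have only polylogarithmic size. Ignoring them would still cost logarithmic factors and factors of $K$ in our error bound. We therefore estimate their sum by sampling examples in proportion to a data-independent bound on their remainders. An example with a large importance weight then has a proportionally small remainder, which controls the sensitivity.

**Algorithm 1 (One-pass private Newton).** Input: $S_n$, $\rho$, $\beta$, and any $u_1\in\mathcal W$.

1. Set $b=\lceil\nu\rceil$, $N=\lfloor n/(2b)\rfloor$, $\sigma^2=4/(\rho b^2)$ and $r_t=\sqrt{C_1\Lambda/t}$. Partition $[n]$ uniformly at random into blocks $B_1,\dots,B_N$ of size $b$ and a last block $B_{N+1}$.
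2. For $t=1,\dots,N+1$, evaluate every $i\in B_t$ at $u_t$, and set $x_i=u_t$ and $s_i=3r_t$. If $t\le N$, let
$$u_{t+1}=\Pi_{\mathcal W}\Big(u_t-\frac8{t+1}\Big(\frac1b\sum_{i\in B_t}\nabla f_i(u_t)+\mathcal N(0,\sigma^2I_d)\Big)\Big).$$
3. If $\|u_t-u_{N+1}\|>2r_t$ for some $t$, return $u_{N+1}$.
4. Otherwise run $\mathsf{Refine}$ on $\mathcal C=\mathcal W\cap\mathbb B(u_{N+1},r_{N+1})$ with accuracy $2\gamma$ and parameters $(\rho/2,\beta/2)$, and return its output.

**Algorithm 2 ($\mathsf{Refine}$).** Input: anchors $x_i$, radii $s_i>0$, the map $V_0$, a set $\mathcal C$, an accuracy $\epsilon$, and parameters $(\rho,\beta)$ with their associated $\lambda,\nu$.

1. Set $A=\frac Kn\sum_is_i^2$, $\;m=\lambda(1+A/\epsilon)^2+\nu A/\epsilon$, $\;m_j=2^{-j}m$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Let $y$ be a fixed point of $\mathcal C$.
2. For $i\in[n]$ and $0\le j\le J$, draw independent bits $\chi_{ij}$ with means $p_{ij}=\min\{1,\,m_js_i^2/\sum_ls_l^2\}$. If more than $6m$ bits equal $1$, return $y$.
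3. For $j=J,J-1,\dots,0$, set
$$V(u)=V_0(u)-\frac1n\sum_i\frac{\chi_{ij}}{p_{ij}}e_i(y),\qquad y\leftarrow\mathsf{DPSolver}\Big(V,\ \mathcal C,\ \frac4n+\frac A{m_j},\ 2^{-j-1}\rho\Big).$$
4. Return $y$.

**Algorithm 3 ($\mathsf{DPSolver}$).** Input: a map $V$, a set $\mathcal C$, a sensitivity $\Delta$, and a budget $\tilde\rho$.

1. Set $N=\lceil\tilde\rho/\Delta^2\rceil$ and $\sigma^2=N\Delta^2/(2\tilde\rho)$. Let $u_1$ be a fixed point of $\mathcal C$.
2. For $t=1,\dots,N$, let $h_t=\Pi_{\mathbb B(0,1)}V(u_t)$ and $u_{t+1}=\Pi_{\mathcal C}\big(u_t-\frac8{t+1}(h_t+\mathcal N(0,\sigma^2I_d))\big)$.
3. Return $\sum_{t=1}^N\frac{2t}{N(N+1)}u_t$.

**Theorem 4.1.** *Let $f$ satisfy Assumption 3.1, let $\rho>0$ and $\beta\in(0,1)$, and suppose $n\ge C_0K^2(1+\nu)\Lambda$. Algorithm 1 is $\rho$-zCDP, even if all its query points are released. It evaluates each example once and then computes*
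$$O\big(K^2\Lambda^4\lambda\,(1+\nu^{-2})+K\Lambda^2\nu\big)$$
*further single-example gradients and no further Hessians. For every dataset, with probability at least $1-\beta$ its output $\hat w$ satisfies*
$$\mathcal E(\hat w)\le C\,\frac{L_0^2\,\big(d+\log(4/\beta)\big)}{\mu\rho n^2}.$$

The proof is in Appendix B. Its main step is the following guarantee for $\mathsf{Refine}$.

**Lemma 4.2.** *Fix anchors $x_i\in\mathcal W$, radii $s_i$, and a nonempty closed convex set $\mathcal C\subseteq\mathcal W\cap\bigcap_i\mathbb B(x_i,s_i)$. Suppose that*
$$\tau:=\frac Kn\sum_is_i\le\frac1{16}\qquad\text{and}\qquad\frac\nu n\le\epsilon\le1.$$
*Then the sequence of iterates of $\mathsf{Refine}$ is $\rho$-zCDP, and at most $6m$ remainders $e_i(y)$ are computed. If $w^\star\in\mathcal C$, the output has excess loss at most $C\epsilon^2$ with probability at least $1-\beta$.*

In higher dimension, some examples can be skipped altogether.

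**Corollary 4.3.** *Let $f$ satisfy Assumption 3.1 and be $L_1$-smooth. Let $\beta=1/4$ and $n\ge2$, and suppose that $C(K\log n)^4\le d/\rho\le\mu n/(8L_1)$. Then a $\rho$-zCDP algorithm reaches excess loss $O(\mathrm{err}^{\rm opt})$ with probability at least $3/4$ using at most $n-\frac12\lfloor d/\rho\rfloor$ evaluations in total.*

Together with Theorem 6.1(b), this shows that the worst-case complexity in this range is $n-\Theta(d/\rho)$.

**Remark 4.4 (Comparison with [GHST23]).** Relative to (2), Theorem 4.1 replaces $L_0+L_1D$ by $L_0$ and $d\log(1/\beta)$ by $d+\log(4/\beta)$. It also removes the factor $(L_2^2L_0D/\mu^3)^{1/4}$ and the hidden logarithms. Relative to (1), the number of passes falls to $1+o(1)$, from any initialization. For constant $K$, $\rho$ and $\beta$, this holds for all $d=o(n^2/\log^4n)$. Both theorems require $n$ to be large. Our threshold is explicit, but its dependence on $K$ can be worse than the one implicit in their proof.

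**Remark 4.5.** As in [GHST23], the guarantee concerns oracle complexity. $\mathsf{DPSolver}$ makes no evaluations, but it performs polynomially many matrix-vector products and projections. We do not claim linear running time or a small number of adaptive rounds.

## 5 Algorithms with a Fixed Number of Full-Batch Calls

A full-batch call at $y$ provides $V_0$ with all anchors equal to $y$. If $y$ is within $r$ of $w^\star$, the remainders have size $Kr^2$, so $M$ samples estimate their mean to within $Kr^2/\sqrt M$. A pilot estimate from $M$ examples gives $r\approx M^{-1/2}$. Applying the map $r\mapsto Kr^2/\sqrt M$ to this value $k$ times yields $\gamma$ exactly when $M$ equals
$$M_k=K\,(K\gamma^2)^{-1/(2^{k+1}-1)}.$$
For example, $M_1=(Kn/\nu)^{2/3}$.

**Theorem 5.1.** *Let $f$ satisfy Assumption 3.1, and let $k\ge1$, $\rho>0$ and $\beta\in(0,1)$. For $n$ sufficiently large in terms of $K,d,\rho,\beta,k$, there is a $\rho$-zCDP algorithm that makes $k$ full-batch calls and $O\big(k\log(4k/\beta)\,M_k\big)$ evaluations. For every dataset, its excess loss is $O(\mathrm{err}^{\rm opt})$ with probability at least $1-\beta$.*

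The algorithm and its analysis are in Appendix C.

## 6 Lower Bounds

We say that an algorithm *reads* example $i$ if it learns $z_i$ entirely. This reveals at least as much as any number of evaluations of $f_i$. Parts (b) and (c) below do not assume privacy.

**Theorem 6.1.** *Let $d\ge1$ and $L_0L_2\ge\mu^2$, and let $\mathcal W=\mathbb B(0,L_0/(4\mu))$. For each part below there is a $3\mu$-smooth loss satisfying Assumption 3.1 such that every randomized algorithm of the stated kind has the stated excess loss on some dataset.*

*(a) If $\beta\le1/4$ and $4\le\nu\le n$, a $\rho$-zCDP algorithm has excess loss at least $c\cdot\mathrm{err}^{\rm opt}$ with probability greater than $\beta$.*

*(b) If $1\le s\le n$, an algorithm that reads at most $n-s$ examples and makes no full-batch call has excess loss at least $L_0^2s/(512\mu n^2)$ with probability at least $1/2$.*

*(c) If $k\ge1$, $n\ge Ck^4$ and $K^2\le m\le n/2$, an algorithm that makes $k$ full-batch calls and reads at most $m$ examples has excess loss at least*
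$$\frac{L_0^2}{\mu K}\Big(\frac{cK}{k^8m}\Big)^{2^{k+1}-1}$$
*with probability at least $1/2$.*

Parts (a) and (b) use standard packing and anti-concentration arguments. Part (c) is the new lower bound. It shares its doubly exponential scales with the classical full-batch bounds [NY83, ASS19], but hides each scale in a separate mean estimation problem. The proofs are in Appendix D.

**Remark 6.2.** For $\beta<1/2$ and large $n$, part (c) shows that excess loss $O(\mathrm{err}^{\rm opt})$ requires $m=\Omega(M_k/k^8)$. So Theorem 5.1 is tight in $n$, $d$, $\rho$ and $K$, up to a factor depending only on $k$ and $\beta$. Taking $m=\lceil K^2\rceil$ shows that a purely full-batch algorithm needs $\Omega(\log\log n)$ calls. Access to individual examples is therefore necessary for the savings above.

## 7 Future Directions

For fixed $d$ and $\rho$, the optimal number of evaluations lies between $n-O(1)$ and $n+O(\log^4n)$, and we do not know the exact additive term. We also leave open the best threshold on $n$ in terms of $K$, and whether one pass can suffice without strong convexity.

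## A Tools

### A.1 Facts about zCDP

We use the following results of [BS16]. Adding $\mathcal N(0,\sigma^2I_d)$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition and are preserved by post-processing. For datasets differing in $s$ entries, a $\rho$-zCDP algorithm satisfies $\mathrm D_\alpha\le s^2\rho\alpha$.

It suffices to prove privacy conditionally on data-independent randomness, because $e^{(\alpha-1)\mathrm D_\alpha}$ for the joint law is the average of its conditional values.

### A.2 Concentration

A $\chi^2$ variable with $q$ degrees of freedom is at most $2q+3\theta$ with probability at least $1-e^{-\theta}$ [LM00, Lemma 1].

Let $Y_i$ be martingale differences in $\mathbb R^d$ with $\|Y_i\|\le a$ and $\sum_i\mathbb E[\|Y_i\|^2\mid\text{past}]\le\Sigma$ almost surely. By [Pin94, Theorem 3.4], with probability at least $1-2e^{-\theta}$,
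$$\Big\|\sum_iY_i\Big\|\le\sqrt{2\Sigma\theta}+a\theta.\tag{4}$$

For $I\subseteq[n]$, write $\ell_I=\frac1{|I|}\sum_{i\in I}f_i$. If $I$ is a uniformly random subset of size $q$, then with probability at least $1-2e^{-\theta}$,
$$\|\nabla\ell_I(w^\star)-\nabla\ell(w^\star)\|\le5\sqrt{\theta/q}.\tag{5}$$
This is trivial if $q=n$ or $\theta>q$. Otherwise, reveal the sampled gradients $g_1,\dots,g_q$ one at a time. The $j$-th increment of the Doob martingale of their mean is $\frac{n-q}{q(n-j)}(g_j-\mathbb E[g_j\mid\text{past}])$, which has norm at most $2/q$. Now apply (4).

## B Appendix of Section 4

### B.1 Noisy Projected Descent

The next lemma is a variant of the weighted analysis of SGD in [LSB12, HLR19]. We use it for both Algorithm 1 and Algorithm 3.

**Lemma B.1.** *Let $\mathcal C$ be closed and convex with $u_1,w^\star\in\mathcal C$, and let $u_{t+1}=\Pi_{\mathcal C}(u_t-\frac8{t+1}(h_t+\xi_t))$. Let $(\mathcal F_t)$ be a filtration such that $u_t$ is $\mathcal F_t$-measurable and $h_t,\xi_t$ are $\mathcal F_{t+1}$-measurable. Suppose that $\|h_t\|\le1$ and that $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ is independent of $(\mathcal F_t,h_t)$. Put*
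$$v_t=u_t-w^\star,\qquad\delta_t=\big\langle\mathbb E[h_t\mid\mathcal F_t],v_t\big\rangle-\tfrac14\|v_t\|^2.$$
*For all $N\ge1$ and $\theta\ge1$, with probability at least $1-2e^{-\theta}$,*
$$\sum_{t=1}^N\frac{2t}{N(N+1)}\delta_t+\frac18\|v_{N+1}\|^2\le C\,\frac{\theta+\sigma^2(d+\theta)}N.$$

*Proof.* Let $\zeta_t=\mathbb E[h_t\mid\mathcal F_t]-h_t-\xi_t$ and $Z_t=\langle\zeta_t,v_t\rangle-\frac18\|v_t\|^2$. Since projection is nonexpansive,
$$\langle h_t+\xi_t,v_t\rangle\le\frac{t+1}{16}\big(\|v_t\|^2-\|v_{t+1}\|^2\big)+\frac4{t+1}\|h_t+\xi_t\|^2.$$
Therefore
$$\delta_t\le\frac{t-1}{16}\|v_t\|^2-\frac{t+1}{16}\|v_{t+1}\|^2+Z_t+\frac8{t+1}\big(1+\|\xi_t\|^2\big).$$
Multiplying by $t$ and summing gives
$$\sum_{t=1}^Nt\delta_t+\frac{N(N+1)}{16}\|v_{N+1}\|^2\le\sum_{t=1}^NtZ_t+8N+8\sum_{t=1}^N\|\xi_t\|^2.$$
Let $s=1/(4N(1+\sigma^2))$. By Hoeffding's lemma and the Gaussian moment generating function, for $t\le N$,
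$$\mathbb E[e^{stZ_t}\mid\mathcal F_t]\le\exp\Big(\frac{s^2t^2(1+\sigma^2)}2\|v_t\|^2-\frac{st}8\|v_t\|^2\Big)\le1.$$
Markov's inequality gives $\sum_ttZ_t\le4N(1+\sigma^2)\theta$ except with probability $e^{-\theta}$. Also $\sum_t\|\xi_t\|^2\le\sigma^2(2Nd+3\theta)$ except with probability $e^{-\theta}$. Dividing by $N(N+1)/2$ finishes the proof. ∎

**Lemma B.2.** *Let $\mathcal C\subseteq\mathcal W$ be closed and convex. If $V(u)$ has sensitivity at most $\Delta$ for every $u\in\mathcal C$, then $\mathsf{DPSolver}$ is $\tilde\rho$-zCDP. Suppose also that $w^\star\in\mathcal C$ and*
$$\|V(u)-\nabla\ell(u)\|\le a+\tfrac18\|u-w^\star\|\qquad(u\in\mathcal C).$$
*Then for $\theta\ge1$, with probability at least $1-2e^{-\theta}$, its output has excess loss at most $2a^2+C\Delta^2(d+\theta)/\tilde\rho$.*

*Proof.* Projecting onto the unit ball does not increase sensitivity, so each of the $N$ steps is $(\tilde\rho/N)$-zCDP. Since $\|\nabla\ell(u_t)\|\le1$, the projection also does not increase the distance to $\nabla\ell(u_t)$. Strong convexity gives $\langle\nabla\ell(u_t),v_t\rangle\ge\mathcal E(u_t)+\frac12\|v_t\|^2$. Hence
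$$\delta_t\ge\mathcal E(u_t)+\tfrac18\|v_t\|^2-a\|v_t\|\ge\mathcal E(u_t)-2a^2.$$
Apply Lemma B.1 and Jensen's inequality, using $1/N\le\Delta^2/\tilde\rho$ and $\sigma^2/N=\Delta^2/(2\tilde\rho)$. ∎

### B.2 Proof of Lemma 4.2

The bound on the number of remainders is enforced by Step 2.

The Jacobian of $e_i$ at $u$ is $\nabla^2f_i(x_i)-\nabla^2f_i(u)$, whose norm is at most $K\|u-x_i\|$. Using $e_i(x_i)=0$, the convexity of $\mathcal C$ and (3), we get for all $u,y\in\mathcal C$
$$\|e_i(y)\|\le\tfrac K2s_i^2,\qquad\|e_i(u)-e_i(y)\|\le K\min\{s_i,2\}\,\|u-y\|.\tag{6}$$
In round $j$, with current point $y$, write
$$V(u)=\sum_{i=1}^n\Big[\frac{\nabla f_i(u)}n+\frac{e_i(u)-e_i(y)}n+Y_i\Big],\qquad Y_i=\frac1n\Big(1-\frac{\chi_{ij}}{p_{ij}}\Big)e_i(y).\tag{7}$$
If $p_{ij}=1$, then $Y_i=0$. Otherwise $\|e_i(y)\|/(np_{ij})\le A/(2m_j)$ by (6). Hence, conditionally on $y$,
$$\|Y_i\|\le\frac A{2m_j},\qquad\sum_i\mathbb E\|Y_i\|^2\le\sum_{i:\,p_{ij}<1}\frac{\|e_i(y)\|^2}{n^2p_{ij}}\le\frac{A^2}{4m_j}.\tag{8}$$

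**Privacy.** Condition on the bits $\chi_{ij}$, which do not depend on the data. Any $u,y\in\mathcal C$ satisfy $\|u-y\|\le2\min_ls_l\le2\tau/K$. So (6) gives $\|e_i(u)-e_i(y)\|\le4\tau\le1$.

For fixed $u$ and $y$, only the $i$-th bracket in (7) depends on $z_i$, and its norm is at most $2/n+A/(2m_j)$. Thus $V(u)$ has sensitivity at most $\Delta_j=4/n+A/m_j$. By Lemma B.2 and composition, the total budget is at most $\sum_{j\ge0}2^{-j-1}\rho=\rho$. This argument does not require $w^\star\in\mathcal C$.

**Accuracy.** The number $X$ of nonzero bits has mean at most $2m$. Since $m\ge\lambda$,
$$\Pr[X>6m]\le e^{-6m}\,\mathbb Ee^X\le e^{-6m+2(e-1)m}\le\beta/4.$$
It therefore suffices to show that the procedure without the test in Step 2 fails with probability at most $3\beta/4$. In that procedure, the bits of round $j$ are independent of the current point $y$.

Let $\theta_j=\lambda+j+1$, so that $\theta_j\le2^{j+1}\lambda$ and $\theta_j/(2m_j)\le4^j(1+A/\epsilon)^{-2}$. By (4) and (8), except with probability $2e^{-\theta_j}$,
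$$\Big\|\sum_iY_i\Big\|\le A\sqrt{\frac{\theta_j}{2m_j}}+\frac{A\theta_j}{2m_j}\le2\cdot4^j\epsilon.$$
In that case (6) and (7) give $\|V(u)-\nabla\ell(u)\|\le\tau\|u-y\|+2\cdot4^j\epsilon$ for all $u\in\mathcal C$. So Lemma B.2 applies with $a=\tau\|y-w^\star\|+2\cdot4^j\epsilon$.

Since $1/n\le\epsilon/\nu$ and $A/m\le\epsilon/\nu$, we have $\Delta_j\le5\cdot2^j\epsilon/\nu$. Therefore
$$\frac{\Delta_j^2(d+\theta_j)}{2^{-j-1}\rho}\le100\cdot16^j\epsilon^2.$$
Let $E_{j+1}$ and $E_j$ be the excess losses before and after round $j$. By Lemma B.2 and (3), except with probability $4e^{-\theta_j}$ in total for this round,
$$E_j\le4\tau^2\|y-w^\star\|^2+C\,16^j\epsilon^2\le\frac{E_{j+1}}{32}+C\,16^j\epsilon^2.$$
The failure probabilities sum to at most $\beta\sum_{j\ge0}e^{-j-1}<3\beta/4$. Finally, $E_{J+1}\le2$, so
$$E_0\le2\cdot32^{-J-1}+C\epsilon^2\sum_{j\ge0}2^{-j}=O(\epsilon^2).\qquad∎$$

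### B.3 Proof of Theorem 4.1

**Hypotheses of Lemma 4.2.** If Step 4 is reached, every $u\in\mathcal C$ satisfies $\|u-u_t\|\le r_{N+1}+2r_t\le3r_t$. Hence $\mathcal C\subseteq\mathbb B(x_i,s_i)$ for all $i$. Using $N\le n/(2b)<N+1$, we get
$$\tau\le\frac{3K\sqrt{C_1\Lambda}}n\Big(2b\sqrt N+\frac n{\sqrt{N+1}}\Big)=O\Big(K\sqrt{\frac{\Lambda b}n}\Big),$$
$$A\le\frac{9KC_1\Lambda}n\Big(b\sum_{t=1}^N\frac1t+\frac n{N+1}\Big)=O\Big(\frac{Kb\Lambda^2}n\Big).$$
If $C_0$ is large enough in terms of $C_1$, then $N\ge1$, $\tau\le1/16$ and $2\gamma\le1$. The accuracy $2\gamma$ is admissible for the parameters $(\rho/2,\beta/2)$, because they at most double $\nu$.

**Cost.** The gradient and Hessian of each example at its anchor are known from the pass, so each remainder costs one gradient. With $\epsilon=2\gamma$ we have $A/\epsilon=O(K\Lambda^2b/\nu)$ and $b/\nu\le1+1/\nu$. Substituting into $6m$ gives the stated count.

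**Privacy.** Condition on the partition, and suppose that the differing example lies in $B_t$. For every $t'\ne t$, the conditional law of $u_{t'+1}$ given the earlier iterates is the same under both datasets. If $t\le N$, step $t$ is a Gaussian mechanism with sensitivity $2/b$ and variance $4/(\rho b^2)$. So the trajectory is $(\rho/2)$-zCDP.

Step 3 is post-processing. For every trajectory that reaches Step 4, Lemma 4.2 shows that Step 4 is $(\rho/2)$-zCDP. Composition gives the claim.

**Accuracy.** Let $\mathcal F_t$ be generated by $B_1,\dots,B_{t-1}$ and the first $t-1$ noise vectors. Let $h_t$ be the minibatch gradient and let $I_t=[n]\setminus\bigcup_{t'<t}B_{t'}$. Then $\mathbb E[h_t\mid\mathcal F_t]=\nabla\ell_{I_t}(u_t)$, and $I_t$ is a uniformly random set of size at least $n/2$.

Take $\theta=\log(8n/\beta)\le2\Lambda$. By a union bound, with probability at least $1-\beta/2$, inequality (5) holds for $I_1,\dots,I_N$ and the conclusion of Lemma B.1 holds for every horizon $1,\dots,N$. We work on this event.

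Let $a=10\sqrt{\Lambda/n}$ and $v_t=u_t-w^\star$. Strong convexity of $\ell_{I_t}$ and the optimality condition $\langle\nabla\ell(w^\star),v_t\rangle\ge0$ give
$$\langle\nabla\ell_{I_t}(u_t),v_t\rangle\ge\|v_t\|^2+\langle\nabla\ell_{I_t}(w^\star),v_t\rangle\ge\|v_t\|^2-a\|v_t\|.$$
Thus $\delta_t\ge-a^2/3$. Since $\sigma^2\le4/d$, Lemma B.1 yields $\|v_{t+1}\|^2=O(\Lambda/t+\Lambda/n)$ for all $t\le N$. Also $\|v_1\|\le2$.

The trajectory does not depend on $C_1$, so we may choose $C_1$ such that $\|u_t-w^\star\|\le r_t$ for all $t\le N+1$. Then the algorithm reaches Step 4 with $w^\star\in\mathcal C$. Lemma 4.2 gives excess loss $O(\gamma^2)$, except with a further probability $\beta/2$. Undoing the normalization multiplies this by $L_0^2/\mu$. ∎

### B.4 Proof of Corollary 4.3

Discard a uniformly random set $R$ of $s=\lfloor d/\rho\rfloor\le n/8$ examples. Run Algorithm 1 on the remaining set $I$ with failure probability $1/8$. Privacy follows by conditioning on $R$.

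Here $\nu^2=\Theta(s)$. If the constant in the hypothesis is large enough, then $n-s$ meets the threshold of Theorem 4.1, and the number of further gradients is $O(K^2\log^4n+K\sqrt s\log^2n)\le s/2$. The total cost is thus at most $n-s/2$.

Let $\psi=\ell-\ell_I=\frac s{n-s}(\ell_R-\ell)$. After normalization the losses are $(L_1/\mu)$-smooth, so the curvature of $\psi$ along any segment in $\mathcal W$ is at most $2sL_1/(n\mu)\le1/4$. By (5), $\|\nabla\psi(w^\star)\|=O(\sqrt s/n)=O(\gamma)$ with probability at least $7/8$. By Theorem 4.1, $\ell_I(\hat w)-\ell_I(w^\star)\le O(\gamma^2)$ with probability at least $7/8$. When both hold,
$$\mathcal E(\hat w)\le O(\gamma^2)+O(\gamma)\|\hat w-w^\star\|+\tfrac18\|\hat w-w^\star\|^2\le O(\gamma^2)+\tfrac14\|\hat w-w^\star\|^2.$$
By (3), the last term is at most $\mathcal E(\hat w)/2$. ∎

## C Appendix of Section 5

### C.1 Proof of Theorem 5.1

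Write $M=M_k$ and $\epsilon_j=M^{-1/2}(K/M)^{2^j-1}$. Then
$$\epsilon_0=M^{-1/2},\qquad\epsilon_j=K\epsilon_{j-1}^2/\sqrt M,\qquad\epsilon_k=\gamma.$$
Let $(\rho',\beta')=(\rho/(2k),\beta/(2k))$, with associated quantities $\lambda'$ and $\nu'$. As $n\to\infty$, we have $M\to\infty$ and $M/n\to0$, while $K$, $\lambda'$ and $\nu'$ stay fixed. We construct points $y_0,\dots,y_k$ such that $\|y_j-w^\star\|\le C_2\epsilon_j$ unless some step fails.

**Pilot.** Draw a uniformly random set $I$ of $q=\lceil\lambda'M\rceil$ examples. Let $y_0$ be the output of Algorithm 1 on $I$ with parameters $(\rho',\beta'/2)$. For large $n$, Theorem 4.1 applies and the cost is at most $2q$. Except with probability $\beta'/2$, the point $y_0$ is within $O(\nu'/q)\le\epsilon_0$ of $w_I=\arg\min_{\mathcal W}\ell_I$.

Strong convexity and the optimality conditions at $w_I$ and $w^\star$ give
$$\|w_I-w^\star\|^2\le\langle\nabla\ell_I(w_I)-\nabla\ell_I(w^\star),w_I-w^\star\rangle\le\langle\nabla\ell(w^\star)-\nabla\ell_I(w^\star),w_I-w^\star\rangle.$$
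By (5) with $\theta=\lambda'$, we get $\|w_I-w^\star\|\le5\epsilon_0$ except with probability $\beta'/2$. Hence $\|y_0-w^\star\|\le6\epsilon_0$.

**Stage $j=1,\dots,k$.** Make a full-batch call at $y_{j-1}$. This gives $V_0$ for the anchors $x_i=y_{j-1}$. Let $y_j$ be the output of $\mathsf{Refine}$ with
$$s_i=C_2\epsilon_{j-1},\qquad\mathcal C=\mathcal W\cap\mathbb B(y_{j-1},C_2\epsilon_{j-1}),\qquad\epsilon=2\epsilon_j.$$
Use parameters $(\rho',\beta')$ if $j<k$, and $(\rho/2,\beta/2)$ if $j=k$. Output $y_k$.

We check the hypotheses of Lemma 4.2 for large $n$. First, $\tau\le C_2K/\sqrt M\le1/16$ and $\epsilon\le1$. For $j<k$ we have $\epsilon_j\ge(M/K)\gamma\ge\nu'/n$. For $j=k$, the accuracy $2\gamma$ is admissible as in Appendix B.3.

If the earlier steps succeeded, then $w^\star\in\mathcal C$. Unless this stage fails, the lemma gives $\mathcal E(y_j)\le4C\epsilon_j^2$, where $C$ does not depend on $C_2$. By (3), the choice $C_2=\max\{6,\sqrt{8C}\}$ closes the induction. In particular, $\mathcal E(y_k)=O(\gamma^2)$.

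The privacy budgets sum to $k\rho'+\rho/2=\rho$, and the failure probabilities sum to $k\beta'+\beta/2=\beta$. Each remainder now costs two evaluations, one at the anchor and one at the current point. Since $A/\epsilon=C_2^2\sqrt M/2$, each stage uses $O(\lambda'M+\nu'\sqrt M)$ evaluations, which is $O(\lambda'M)$ for large $n$. ∎

## D Appendix of Section 6

After normalization, $\mathcal W=\mathbb B(0,1/4)$ and $L_2=K$. Let $\mathbf e$ be the first coordinate vector. In parts (b) and (c) we use a random dataset and fix the algorithm's coins. Averaging then gives a fixed hard dataset for every randomized algorithm.

### D.1 Proof of Theorem 6.1(a) and (b)

Take $f(w,z)=\frac12\|w\|^2-\frac14\langle z,w\rangle$ with $\|z\|\le1$. Then $w^\star=\frac1{4n}\sum_iz_i$ and $\mathcal E(w)=\frac12\|w-w^\star\|^2$.

**(a)** Let $s=\lfloor\nu/4\rfloor\ge\nu/8$. Choose $2^d$ points $v$ of the unit ball at pairwise distance at least $1/2$. Let $P_v$ be the output law on the dataset consisting of $s$ copies of $v$ followed by $n-s$ zeros. Let $U_v$ be the set of outputs with excess loss below $s^2/(512n^2)$ on that dataset. The sets $U_v$ are disjoint.

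Suppose $P_v(U_v)\ge1-\beta$ for all $v$, and fix $v_0$. Some $v\ne v_0$ satisfies $P_{v_0}(U_v)\le\beta/(2^d-1)$. By Cauchy–Schwarz and group privacy,
$$(1-\beta)^2\le e^{\mathrm D_2(P_v\|P_{v_0})}P_{v_0}(U_v)\le e^{2s^2\rho}\frac\beta{2^d-1}.$$
For $\beta\le1/4$, this implies $2s^2\rho\ge\log\frac{9(2^d-1)}{16\beta}\ge\frac{d+\lambda}5$. Thus $s^2\ge\nu^2/10$, a contradiction.

**(b)** Let the $z_i$ be independent and uniform on $\{\pm\mathbf e\}$. We may assume that exactly $s$ examples remain unread. Given the algorithm's view, their sum is $X\mathbf e$, where $X$ is a sum of $s$ independent signs.

Each value of $X$ has probability at most $\min\{1/2,1/\sqrt s\}$. An open interval of radius $\sqrt s/4$ contains at most $\lceil\sqrt s/4\rceil$ possible values, so it has probability at most $1/2$. Hence, with probability at least $1/2$, the output is at distance at least $\sqrt s/(16n)$ from $w^\star$. ∎

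### D.2 Proof of Theorem 6.1(c)

Call a string in $\{0,1\}^n$ a *random column* if its number $Y$ of ones is uniform over the integers in $[n/4,3n/4]$ and, given $Y$, their positions are uniformly random.

**Lemma D.1.** *Let $1\le m\le n/2$. A list of at most $L$ integers determined by the first $m$ bits of a random column contains $Y$ with probability $O(L\sqrt m/n)$.*

*Proof.* Let $X$ count the ones among the first $m$ bits. For a possible value $y$ of $Y$, put $p=y/n\in[1/4,3/4]$. In terms of binomial mass functions,
$$\Pr[X=x\mid Y=y]=\frac{\mathrm{Bin}_{m,p}(x)\,\mathrm{Bin}_{n-m,p}(y-x)}{\mathrm{Bin}_{n,p}(y)}.$$
By Stirling's formula, the factors in the numerator are $O(m^{-1/2})$ and $O(n^{-1/2})$, and the denominator is $\Omega(n^{-1/2})$. So a given prefix with $x$ ones occurs together with $Y=y$ with probability $O\big(1/(n\sqrt m\binom mx)\big)$. Sum over the list, over the $\binom mx$ prefixes, and over $x=0,\dots,m$. ∎

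**The loss.** Let an example be any $C^3$ function $h:\mathbb R\to\mathbb R$ with $|h'|\le1/4$, $|h''|\le1/2$ and $|h'''|\le K/2$. Set
$$f(w,h)=\|w\|^2-2h(\langle w,\mathbf e\rangle).$$
This loss satisfies Assumption 3.1 on $\mathcal W$ and is $3$-smooth.

**Scales.** Let $\omega=1/(16k)$. Multiplying the identity by a smooth cutoff gives a smooth function $\phi$ with compact support in $(0,1)$ and $\phi'=1$ on $[\omega,1-\omega]$. Its first three derivatives are bounded by $B=Ck^3\ge2$. For a small universal constant $c_0\le1$, put
$$\alpha=\frac1{16kB},\qquad\eta=\frac{c_0}{k^2\sqrt m},\qquad a_0=\frac18,\qquad r_j=\eta a_{j-1},\qquad a_j=\alpha Kr_j^2\quad(j\ge1).$$
Since $m\ge K^2$, we have $Kr_1\le1$. By induction, $Kr_j\le1$ and $a_j\le\alpha r_j\le a_{j-1}/2$ for all $j\ge1$.

**The random dataset.** For each level $j=1,\dots,k$, partition $\mathbb R$ into half-open *cells* of length $r_j$, using an independent uniform shift. The shifts are given to the algorithm. For a level-$j$ cell $Q=[q,q+r_j)$, define
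$$\phi_Q(t)=a_jr_j\,\phi\big((t-q)/r_j\big).$$
Level $0$ has the single cell $Q=\mathbb R$, with $\phi_Q(t)=a_0t$.

Give each cell an independent random column $(z_{i,Q})_{i\in[n]}$, and let $p_Q$ be its mean. Example $i$ is $h_i=\sum_Qz_{i,Q}\phi_Q$. Each point lies in one cell per level, so
$$|h_i'|\le\tfrac18+kB\alpha\le\tfrac14,\qquad|h_i''|\le kB\alpha=\tfrac1{16},\qquad|h_i'''|\le kB\alpha K=\tfrac K{16}.$$
Thus the examples are admissible, and $\ell(w)=\|w\|^2-2\sum_Qp_Q\,\phi_Q(\langle w,\mathbf e\rangle)$.

**The minimizer.** Set $v_0=0$. For $j=0,\dots,k$, let $Q_j$ be the level-$j$ cell containing $v_j$, and put
$$v_{j+1}=v_j+a_jp_{Q_j}.$$
For $j\ge1$, the point $v_j$ depends only on levels below $j$, so its position within $Q_j$ is uniform. With probability at least $1-4k\omega=3/4$, every $v_j$ with $1\le j\le k$ is therefore at least $2\omega r_j$ from the endpoints of $Q_j$.

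Moreover, $|v_{k+1}-v_j|\le2a_j\le2\alpha r_j\le\omega r_j$ for $1\le j\le k$. On the above event, $v_{k+1}$ thus lies in every $Q_j$, in the part where $\phi_{Q_j}'=a_j$. It follows that
$$\sum_Qp_Q\,\phi_Q'(v_{k+1})=\sum_{j=0}^ka_jp_{Q_j}=v_{k+1}\in[0,1/4].$$
So $\nabla\ell(v_{k+1}\mathbf e)=0$, and $w^\star=v_{k+1}\mathbf e$ with probability at least $3/4$.

**Each call uncovers at most one level.** Given the shifts, the examples are exchangeable, and $\ell$ does not depend on their order. Whichever indices the algorithm chooses, the examples it reads are a uniform sample without replacement from the dataset. We may therefore assume that it receives the first $m$ examples at the start and reads no others.

Let $t_1,\dots,t_k$ be the first coordinates of its queries, and let $t_{k+1}$ be the first coordinate of its output. The answer to query $l$ depends on the columns only through the means $p_Q$ with $t_l\in Q$. For $j\ge1$, let $G_j$ be the event that
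$$|t_l-v_j|\ge r_j\quad\text{for all }l\le j,$$
and let $G_0$ be the sure event. On $G_j$ with $j\le k$, none of $t_1,\dots,t_j$ lies in $Q_j$.

Fix $0\le j\le k$. Condition on the shifts and on the columns at levels below $j$, which determine $v_j$ and $Q_j$. Condition also on every other column except that of $Q_j$. The column of $Q_j$ keeps its original law.

Simulate the algorithm until it produces $t_{j+1}$, abandoning the simulation if one of $t_1,\dots,t_j$ lies in $Q_j$. The simulation depends on the column of $Q_j$ only through its first $m$ bits, and on $G_j$ it agrees with the true run. If $G_j$ holds and $G_{j+1}$ fails, then $p_{Q_j}$ is within $r_{j+1}/a_j=\eta$ of $(t_l-v_j)/a_j$ for some $l\le j+1$. So $np_{Q_j}$ belongs to a list of at most $(k+1)(2n\eta+1)$ integers determined by those $m$ bits. Lemma D.1 gives
$$\Pr[G_j\setminus G_{j+1}]=O\big(k\eta\sqrt m+k\sqrt m/n\big).$$
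Summing over $j$, the event $G_{k+1}$ fails with probability $O(c_0+k^2/\sqrt n)$. This is at most $1/4$ when $c_0$ is small enough and $n\ge Ck^4$.

**Conclusion.** With probability at least $1/2$, both $w^\star=v_{k+1}\mathbf e$ and $G_{k+1}$ hold. By (3), the excess loss is then at least $r_{k+1}^2/2$.

The scales satisfy $r_1=\eta/8$ and $r_{j+1}=\eta\alpha Kr_j^2$. Hence $r_{k+1}=r_1\kappa^{2^k-1}$, where $\kappa=\alpha K\eta^2/8=cK/(k^8m)$. Since $\alpha\le1/16$,
$$\frac{r_{k+1}^2}2=\frac{\eta^2}{128}\,\kappa^{2^{k+1}-2}\ge\frac1K\,\kappa^{2^{k+1}-1}.$$
Undoing the normalization gives the stated bound. ∎
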